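# A One-Point Proof of the Refined Subset Bound Guarantee for Submodular Maximization under Knapsack Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact algorithms for the submodular knapsack problem (SKP) rely on upper bounds that stay close to the optimum. Hao, Zhou, Xu and Fu showed that their refined subset bound is within a factor $1/(1-e^{-s})$ of the greedy value, where $s$ is the fraction of the budget that the greedy heuristic has spent without discarding an element. The existing proofs accumulate one inequality for each greedy iteration. In this paper, we obtain the full theorem from a single iteration, found by minimizing the difference of two curves. The proof holds for arbitrary positive real weights and needs no induction, integration or estimate of the exponential function.

## 1 Introduction

Let $f:2^{\mathcal U}\to\mathbb R$ be a set function on a finite universe $\mathcal U$, and write $f(v|S)=f(S\cup\{v\})-f(S)$ for the *marginal gain* of an element $v$. The function is *monotone* if no marginal gain is negative, and *submodular* if $f(v|S)\ge f(v|S')$ whenever $S\subseteq S'$ and $v\notin S'$. In the *submodular knapsack problem* (SKP), the elements have weights, and a monotone submodular function is maximized over the sets whose weight fits a budget.

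Approximation algorithms for the SKP go back to Wolsey [11], and the ratio $1-1/e$ is attainable in polynomial time [9]. Exact algorithms use best-first search [8] or branch-and-bound [4, 7], both of which need good upper bounds. For this purpose, Hao, Zhou, Xu and Fu [4] use the *refined subset bound*, and their main theorem is its worst-case guarantee. They prove it by scaling the weights to integers, splitting each element into unit pieces, and applying a numerical lemma of Wolsey [11].

The closest earlier work is by Tang et al. [10], who defined the same bound in their equation (23). The guarantee appears within the proof of their Theorem 4.1, where it follows from a recurrence of the kind used by Khuller, Moss and Naor [5]. This is the simplest earlier proof that we know, and the recurrence remains in use in recent work [2, Proposition 7]. Other analyses of the greedy heuristic integrate a differential inequality [1, 6] or, for unit weights, take a weighted average over the iterations [3].

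All these arguments combine information from every iteration. We give a proof with the following two features.

1. **A single greedy iteration.** We compare the greedy value curve with an exponential curve that has the same endpoints. The greedy rule is invoked only where the difference of the curves is smallest.
2. **A single addition.** At that point, the heights give one inequality and the slopes give another. Their sum is the guarantee in its stated form.

The ingredients are known. The greedy value curve appears in [1, Definition 2.2] and [10, equation (3)], and it is bounded by exponential curves in [6, 10]. Examining an extremum of a difference is the classical device behind the mean value theorem and the comparison principle for differential inequalities. Our contribution is to match the two curves at both ends and use this device in place of the accumulation.

## 2 Notations

Every element $v$ has a real weight $w_v>0$, and $w(S)=\sum_{v\in S}w_v$. As in [4], a search node $T=(S_T,C_T,W_T)$ consists of a selected set $S_T$, a candidate set $C_T$ disjoint from $S_T$, and a remaining budget $W_T$. For $X\subseteq C_T$, let

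$$g(X)=f(S_T\cup X)-f(S_T).$$

Then $g$ is monotone and submodular, and $g(\emptyset)=0$. We call $X\subseteq C_T$ *feasible* if $w(X)\le W_T$, and write $X_T^*$ for a feasible set that maximizes $g$.

## 3 The Greedy Primal Heuristic

The heuristic GreedyAdd starts from $X_0=\emptyset$ and performs $|C_T|$ iterations. In iteration $i$, it examines an element $v_i$ that maximizes the *unit gain* $g(v|X_{i-1})/w_v$ among the candidates not yet examined, breaking ties arbitrarily. If $X_{i-1}\cup\{v_i\}$ is feasible, this set becomes $X_i$. Otherwise, $v_i$ is discarded and $X_i=X_{i-1}$. We denote the unit gain in iteration $i$ by

$$u_i=g(v_i|X_{i-1})/w_{v_i}\ge 0.$$

## 4 Upper Bound Estimation

**Fractional Knapsack Bound.** For $X\subseteq C_T$, let

$$ub_{fk}(X)=\max\Big\{\sum_{v\in C_T}g(v|X)\,x_v\ :\ \sum_{v\in C_T}w_vx_v\le W_T,\ \ 0\le x_v\le 1\Big\}.$$

This quantity is written $ub_{fk}(\mathrm{SKP}(g(\cdot|X),C_T,W_T))$ in [4].

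**Refined Subset Bound.** For every $X\subseteq C_T$, monotonicity and submodularity give

$$g(X_T^*)\le g(X)+\sum_{v\in X_T^*}g(v|X)\le g(X)+ub_{fk}(X).$$

The refined subset bound takes the best of these estimates over the greedy sets:

$$ub_{rs}(T)=f(S_T)+\min_{0\le i\le |C_T|}\big(g(X_i)+ub_{fk}(X_i)\big).$$

The following is Theorem 1 of [4]. The condition $p\ge1$ is implicit there, since the denominators vanish for $p=0$.

**Theorem 1.** *Suppose that GreedyAdd discards no element in its first $p\ge1$ iterations. Then*

$$ub_{rs}(T)-f(S_T)\ \le\ \frac{g(X_p)}{1-e^{-w(X_p)/W_T}}\ \le\ \frac{g(X_T^*)}{1-e^{-w(X_p)/W_T}}.$$

*Proof.* The second inequality holds because $X_p$ is feasible. For the first, let $R$ denote the middle term. On $[0,w(X_p)]$, let $G$ be the piecewise linear function joining the points $(w(X_i),g(X_i))$, $0\le i\le p$, and let $H(t)=R\,(1-e^{-t/W_T})$.

The continuous function $G-H$ vanishes at both ends of the interval, so it attains its minimum at some $t>0$, say with $w(X_{k-1})<t\le w(X_k)$, where $1\le k\le p$. At this point, its value and its left derivative are both at most zero. Since $G$ has slope $u_k\ge0$ on this segment,

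$$
\begin{aligned}
g(X_{k-1})\le G(t)&\le H(t)=R-Re^{-t/W_T},\\
W_T\,u_k&\le W_T\,H'(t)=Re^{-t/W_T}.
\end{aligned}
$$

Adding the two lines gives $g(X_{k-1})+W_Tu_k\le R$.

No element was discarded before iteration $k$, and the elements of $X_{k-1}$ have gain zero. The greedy rule therefore gives $g(v|X_{k-1})\le u_kw_v$ for all $v\in C_T$. Hence $ub_{fk}(X_{k-1})\le W_Tu_k$, and

$$ub_{rs}(T)-f(S_T)\ \le\ g(X_{k-1})+W_Tu_k. \tag{1}$$

The right-hand side is at most $R$, as required. ∎

The two special cases discussed in [4] follow by taking $p$ as large as possible.

First, suppose that $C_T\ne\emptyset$ and every weight is at most $\epsilon W_T$, where $0<\epsilon<1$. If no element is ever discarded, then $X_p=C_T$ and $ub_{fk}(X_p)=0$, so the bound equals the optimum. Otherwise, $v_{p+1}$ does not fit, so $w(X_p)>(1-\epsilon)W_T$. In both cases,

$$ub_{rs}(T)-f(S_T)\le \frac{g(X_T^*)}{1-e^{-(1-\epsilon)}},$$

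and the factor tends to $1/(1-e^{-1})\approx1.582$ as $\epsilon\to0$.

Second, suppose that all weights are $1$ and $W_T$ is an integer between $1$ and $|C_T|$. Then $p=w(X_p)=W_T$, and $X_p$ is the final greedy set. Thus

$$ub_{rs}(T)-f(S_T)\le \frac{g(X_{|C_T|})}{1-e^{-1}}.$$

**Comparing the Proofs.** Inequality (1) only unpacks the definitions, and it is also used in [4, 10]. The proofs differ in the remaining work. With $U=ub_{rs}(T)-f(S_T)$, the recurrence proof rewrites (1), for every $k\le p$, as

$$U-g(X_k)\le\Big(1-\frac{w_{v_k}}{W_T}\Big)\big(U-g(X_{k-1})\big).$$

It then checks the signs needed to chain these inequalities, chains them by induction, estimates each factor by $1-x\le e^{-x}$, and solves for $U$. Table 1 lists the work in each approach.

*Table 1: The work needed in addition to (1).*

| Approach | Instances of (1) used | Remaining steps |
|---|---|---|
| Unit pieces [4] | all $p$ | scale, split, apply Wolsey's lemma, regroup |
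| Recurrence [10] | all $p$ | rewrite, check signs, induct, estimate the factors, solve |
| Differential inequality, in the manner of [1] | all $p$ | interpolate, extend (1) along the curve, integrate piecewise, solve |
| This paper | one | interpolate, take a minimum, add |

The recurrence proof is already short, so our saving over it lies in the number of steps more than in printed length. The price is one elementary fact from calculus, namely the sign of the left derivative at a minimum.

Compared with [4], the proof also removes a technical difficulty. No common multiplier turns weights such as $1$ and $\sqrt2$ into integers, so the scaling step there needs an additional limiting argument. Here the weights serve only as lengths of segments.

## 5 Conclusion and Discussion

We proved the guarantee of the refined subset bound by comparing two curves at one point. The argument also explains the constant. The right-hand side of (1) is a height plus $W_T$ times a slope, and $H$ is the curve through the origin on which this quantity is constantly $R$.

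Bounds stronger than the refined subset bound have recently been developed in [12]. It would be interesting to know whether a different comparison curve yields better guarantees for them on restricted classes of functions.
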